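# Learning Markov Networks of Nearly Minimum Cross-Entropy from an Arbitrary Probabilistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to approximate a probabilistic model over $n$ variables by a chordal Markov network with small cliques. The closest tree can be found efficiently, but finding the closest network of any larger width is NP-hard. The known bounds on the cross-entropy of efficiently learned junction trees deteriorate with $n$. They say nothing about a large model that departs from a narrow network by a small fixed amount per variable.

We give a guarantee that does not deteriorate. If a model is within cross-entropy $\delta$ per variable of some network of width $k$, our algorithm returns a chordal network within $O(\delta\ln^4(k/\delta))$ per variable, with cliques of size $O(k/\delta)$. For fixed $k$, $\delta$ and alphabet size, it takes polynomial time and $O(\log n)$ samples. Neither positivity nor faithfulness is assumed.

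The competing network is unknown and may contain any number of hidden variables. A similar guarantee holds against all planar Markov networks. The algorithm is a greedy search confined to a random subset of the variables. Its analysis uses a bound of Razborov on submodular complexity measures.

**Keywords:** Markov networks, structure learning, cross-entropy, model misspecification, hidden variables, submodular functions.

## 1 Introduction

A probabilistic model learned for use in reasoning should be close to the source of the data, and it should permit exact inference. A chordal Markov network (MN) with small cliques meets the second requirement. Real domains are seldom exactly of this form, so the learner must look for a good approximation. Chow and Liu [3] solved this problem for trees. For wider networks it is NP-hard [16].

Xiang and Wong [17] proposed to minimize the cross-entropy between a probabilistic model (PM) and a chordal MN by a greedy search over marginal entropies. They wanted to know why local decisions should give a globally good network, and they sought a guarantee for every PM. Their claim that adding single links always reaches an independence map does not hold. For three bits constrained to have even parity, no single link changes the entropy. They later studied this failure with Cercone [18].

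The underlying question remained. Srebro [16] asked about approximating the cross-entropy itself when the PM is almost a narrow network. The algorithms of [2, 13] address this case, but their error bounds lose a factor polynomial in the number $n$ of variables.

In this paper we remove the dependence on $n$. Let $\mathrm{OPT}_k$ be the least cross-entropy per variable achieved by networks of width $k$, with hidden variables allowed. For any $\epsilon>0$, put $\eta=\mathrm{OPT}_k+\epsilon$. We prove that, for every PM over $q$-valued variables, one can learn a chordal MN whose cross-entropy per variable is
$$O\big(\eta\,\ln^4(2+k/\eta)\big).$$
The implied constant is absolute. The learned network has no hidden variables and has cliques of size $O(k/\epsilon)$. The time is $(nq)^{O(k/\epsilon)}$. Thus we pay for the guarantee with larger cliques, but their size does not grow with $n$.

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 proves that it competes with the best network made of disjoint small cliques. Section 5 extends the guarantee to junction trees and planar networks, and to learning from samples. Section 6 discusses earlier work.

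## 2 Background and Terminologies

Let $M$ be a PM over a set $N$ of $n\ge2$ variables, each with at most $q\ge 2$ values. Let $P_M$ be its joint distribution. We write $\log$ for the logarithm to base $q$ and $\ln$ for the natural logarithm. The entropy $H$ and the mutual information $I$ always refer to $M$ and use base $q$. Hence $H(S)\le |S|$ for $S\subseteq N$. The *cross-entropy* (Kullback-Leibler divergence) of a distribution $Q$ is
$$K(P_M,Q)=\sum_{\bar y}P_M(\bar y)\log\frac{P_M(\bar y)}{Q(\bar y)}.$$

The cliques of a chordal graph can be arranged in a *junction tree* (JT), in which the cliques containing any one variable form a subtree. The intersection of two adjacent cliques is a *sepset*, and it may be empty. The distribution of a chordal MN is the product of its clique marginals divided by the product of its sepset marginals. The MN has *width* at most $k$ if each clique has at most $k+1$ variables.

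A *$b$-partition* $\mathcal B$ is a partition of $N$ into *blocks* of at most $b$ variables. Making each block a clique, with its marginal taken from $M$, gives a chordal MN. Its cross-entropy is
$$D(\mathcal B)=\sum_{B\in\mathcal B}H(B)-H(N).$$
A *fractional partition* assigns weights $x_A\ge0$ to nonempty sets $A\subseteq N$ so that $\sum_{A\ni v}x_A=1$ for every $v$. It satisfies $\sum_A x_A\le\sum_A x_A|A|=n$.

The *cut function* of a set $A$ is $f(S)=I(S;A\setminus S)$ for $S\subseteq A$. It takes values in $[0,|A|]$, vanishes at $\emptyset$, and is unchanged by complementation. Since entropy is submodular,
$$f(S\cap T)+f(S\cup T)\le f(S)+f(T),\qquad f(S\setminus T)+f(T\setminus S)\le f(S)+f(T).\tag{1}$$
The second inequality is the first applied to $S$ and $A\setminus T$. For $g:A\to\mathbb R$, let
$$\hat f(g)=\int_{-\infty}^{\infty}f(\{v:g(v)>\theta\})\,d\theta .$$
This is the Lovász extension of $f$. It is convex and positively homogeneous [9], so $\hat f(g+g')\le\hat f(g)+\hat f(g')$.

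A set *separates* $u$ and $v$ if it contains exactly one of them. The *cells* of a family of sets are the classes of points that no member separates. We allow a *metric* $d$ to vanish on distinct points. A function $g$ is *$d$-Lipschitz* if $|g(u)-g(v)|\le d(u,v)$ for all $u,v$.

## 3 The Learning Algorithm

Our first objective is to learn a $b$-partition of small cross-entropy. The algorithm receives an integer $b\ge2$ and a number $\delta\in(0,1/2]$. It sees $M$ only through estimates $\tilde H$ such that
$$|\tilde H(S)-H(S)|\le\delta\quad\text{whenever }|S|\le2b.\tag{2}$$
We put $\Delta=\delta n$ and $L=\ln(b/\delta)>1$. The algorithm has four ingredients.

**The greedy criterion.** Fix an order on $N$, and let $B_{<v}$ be the set of members of $B$ that precede $v$. For $B\subseteq U$ with $|B|\le b$, define
$$c(B,U)=\sum_{v\in B}\ \max_{S\subseteq U\setminus B,\ |S|\le b} I(v;S\mid B_{<v}).$$
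This measures the dependence of $B$ on the rest of $U$ that is visible in small marginals. By the chain rule,
$$c(B,U)\le I(B;U\setminus B).\tag{3}$$
Let $\tilde c$ be the same expression computed from $\tilde H$. Then $|\tilde c(B,U)-c(B,U)|\le4\delta|B|$.

The criterion can mislead when $U=N$. Suppose a model consists of good blocks together with $n/t$ disjoint parity constraints, each running across $t\le b$ blocks. Ignoring these constraints costs little when $t$ is large. Yet every variable is determined from outside its block, so no block looks independent. Discarding a random half of the good blocks would break almost all the constraints. The other three ingredients imitate this step without knowing the blocks.

**Test sets.** Let $x$ be a basic optimal solution of the linear program
$$\text{minimize }\sum_A x_A\tilde H(A)\ \text{ over fractional partitions into sets of size at most }b.\tag{4}$$
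The sets with $x_A>0$ are the *test sets*. There are at most $n$ of them, because the program has $n$ equality constraints.

Let $W$ be the set of variables still to be processed, and let $w=|W|$. For a test set $A$, let $f_A$ be the cut function of $A\cap W$. For $S\subseteq A\cap W$ and $U\subseteq W$, put
$$p_A(S)=\tilde H(S)+\tilde H((A\cap W)\setminus S)-\tilde H(A\cap W)+3\delta,\qquad p(U)=\sum_Ax_A\,p_A(A\cap U).$$
By (2), $f_A\le p_A\le f_A+6\delta$.

**A metric.** The *price* $\pi(d)$ of a metric $d$ on $W$ is the minimum of $\sum_Ax_A\sum_{S\subseteq A\cap W}\lambda_{A,S}\,p_A(S)$ over weights $\lambda_{A,S}\ge0$ such that
$$d(u,v)\le\sum_{S\text{ separating }u,v}\lambda_{A,S}\quad\text{for every test set }A\text{ and all }u,v\in A\cap W.\tag{5}$$
The price is subadditive and positively homogeneous. We look for a cheap metric that spreads the variables apart, by minimizing
$$\Phi(d)=\sum_{v\in W}\ln\sum_{u\in W}e^{-d(u,v)}+\frac{w}{160\Delta}\,\pi(d).$$
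This is a convex program in $(d,\lambda)$. Truncating all its variables at $\lceil\ln(16n)\rceil$ preserves the constraints and raises the objective by at most $w/16$. The ellipsoid method [6], applied to the resulting polytope, therefore finds $d$ with $\Phi(d)\le\inf\Phi+w/8$ in time $n^{O(b)}$, up to a factor polynomial in the precision of the input.

**A random subset.** Give each $z\in W$ an independent exponential random number $\xi_z$ of mean 1. Define
$$s_z(v)=-d(v,z)-\ln\xi_z,\qquad \varphi_z(v)=\min\Big\{1,\ \max\big\{0,\ s_z(v)-\max_{z'\ne z}s_{z'}(v)\big\}\Big\}.$$
Independently, choose $\theta$ uniformly from $(0,1)$ and choose a uniformly random subset $Z\subseteq W$. The *cores* $C_z=\{v\in W:\varphi_z(v)>\theta\}$ are disjoint. To *draw $U$ from $d$* means to set $U=\bigcup_{z\in Z}C_z$.

**Algorithm 1**

```
Input: b, δ, and estimates H~ satisfying (2).
begin
  solve (4) to obtain the test sets;
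  W := the variables that lie in at most b/δ test sets;
  while |W| > max(δn, 1), do                              {a round}
    w := |W|;
    find a metric d on W with Φ(d) ≤ inf Φ + w/8;
    repeat ⌈44 ln(2n²)⌉ times, independently              {a trial}
      draw U from d;
      if |U| < w/44, discard this trial and go to the next;
      U' := U;  score := p(U);
      while |U \ U'| < w/44, do
        choose a nonempty B ⊆ U', |B| ≤ b, minimizing c~(B,U')/|B|;
        score := score + c~(B,U');  U' := U' \ B;
    if every trial was discarded, leave the outer loop;
    accept the blocks chosen in the trial of least score;
    delete their variables from W;
  make each variable in no accepted block a block by itself;
  return the resulting b-partition;
end
```

Each completed round removes at least $1/44$ of $W$. Hence there are $O(L)$ rounds, and never more than $n$. Each greedy step examines $n^{O(b)}$ sets.

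## 4 Near-Optimality of the Algorithm

Throughout this section we assume that some $b$-partition $\mathcal R$ has $D(\mathcal R)\le\Delta$. We call its blocks the *reference blocks*, and write $R(v)$ for the one containing $v$. The algorithm does not know $\mathcal R$, and its output need not resemble $\mathcal R$.

We first show that a trial of small score loses little cross-entropy. We then show that a trial has a small score with constant probability. Define
$$F(S)=\sum_Ax_AH(A\cap S),\qquad F^*(S)=\sum_{R\in\mathcal R}H(R\cap S).$$

Lemma 2 says that these sums of small entropies approximate the entropy of every set, however large. Its lower bounds are the fractional form of Shearer's inequality [10].

**Lemma 2** *For every $S\subseteq N$,*
$$0\le F^*(S)-H(S)\le\Delta,\qquad 0\le F(S)-H(S)\le3\Delta.$$
*For every $U\subseteq W$,*
$$\Big|\sum_Ax_Af_A(A\cap U)-I(U;W\setminus U)\Big|\le3\Delta,\qquad -3\Delta\le p(U)-I(U;W\setminus U)\le9\Delta.$$

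Proof:

Let $\gamma=F-H$. Then $\gamma(\emptyset)=0$, and for $v\notin S$,
$$\gamma(S\cup\{v\})-\gamma(S)=\sum_{A\ni v}x_A\big[H(v\mid A\cap S)-H(v\mid S)\big]\ge0.$$
So $\gamma$ is nonnegative and nondecreasing. The same holds for $F^*-H$, whose value at $N$ is $D(\mathcal R)\le\Delta$. Since $\mathcal R$ is feasible for (4), inequality (2) gives $F(N)\le F^*(N)+2\Delta$. Thus $\gamma(N)\le3\Delta$.

The expression inside the absolute value equals $\gamma(U)+\gamma(W\setminus U)-\gamma(W)$. By monotonicity it lies in $[-3\Delta,3\Delta]$. The last claim follows from $f_A\le p_A\le f_A+6\delta$ and $\sum_Ax_A\le n$. □

Proposition 3 explains why the myopic criterion is globally safe. The score of a trial bounds the entire loss from splitting off its blocks.

**Proposition 3** *Suppose a trial chooses blocks $B_1,\dots,B_m$ with union $E$. Then*
$$\sum_iH(B_i)\le H(W)-H(W\setminus E)+\mathit{score}+8\Delta.$$

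Proof:

Consider the step that removes $B$ from $U'$. For $v\in B$, let $S_v=(R(v)\cap U')\setminus B$. This set has at most $b$ members. Applying the chain rule within each reference block gives
$$F^*(U')-F^*(U'\setminus B)=\sum_{v\in B}H\big(v\mid (R(v)\cap B_{<v})\cup S_v\big)\ge\sum_{v\in B}H(v\mid B_{<v}\cup S_v)\ge H(B)-c(B,U').$$
Sum over the steps, and let $\Sigma$ be the total of the terms $c(B,U')$. By Lemma 2,
$$\sum_iH(B_i)\le F^*(U)-F^*(U\setminus E)+\Sigma\le H(E\mid U\setminus E)+\Delta+\Sigma .$$
Moreover,
$$H(E\mid U\setminus E)=H(E\mid W\setminus E)+I(E;W\setminus U\mid U\setminus E)\le H(W)-H(W\setminus E)+I(U;W\setminus U).$$
Finally, Lemma 2 and the accuracy of $\tilde c$ give $I(U;W\setminus U)+\Sigma\le\mathit{score}+7\Delta$. □

We must now show that the random subset $U$ is nearly independent of its complement. Lemma 4 says that any Boolean combination of a few cheap cuts is cheap, however long a formula it requires. The result and its proof are due to Razborov [14]. We include the version we need.

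**Lemma 4** *Let $f$ be the cut function of $A$, and let $T$ be a union of cells of $S_1,\dots,S_m\subseteq A$. Then $f(T)\le2\sum_if(S_i)$.*

Proof:

Let $X_i$ be a uniformly random union of cells of $S_1,\dots,S_i$. Then $f(X_0)=0$. Let $X,X'$ be independent copies of $X_{i-1}$, and write $S=S_i$. The set $X''=(X\cap S)\cup(X'\setminus S)$ is distributed as $X_i$. Applying (1) to $X''$ and to its complement gives
$$f(X'')\le f(X\cap S)+f(X'\setminus S),\qquad f(X'')\le f(S\setminus X)+f(X'\cup S).$$
Add these inequalities and take expectations, after which $X'$ may be replaced by $X$. By (1), we obtain $\mathbb E f(X_i)\le\mathbb E f(X_{i-1})+f(S_i)$. Hence $\mathbb Ef(X_m)\le\sum_if(S_i)$.

By (1), $f$ is also subadditive under the symmetric difference $\triangle$. Both $X_m$ and $X_m\triangle T$ are uniformly random unions of cells, and their symmetric difference is $T$. Therefore $f(T)\le2\,\mathbb Ef(X_m)$. □

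Proposition 5 says that if a metric is cheap, then a random level set of any Lipschitz function is nearly independent of its complement.

**Proposition 5** *Let $d$ be a metric on $W$, and let $g:W\to[0,1]$ be $d$-Lipschitz. Let $U_\theta=\{v:g(v)>\theta\}$, with $\theta$ uniform in $(0,1)$. Then*
$$\mathbb E\,I(U_\theta;W\setminus U_\theta)\le O(L^2)\,\pi(d)+4\Delta.$$

Proof:

Take weights $\lambda$ that attain $\pi(d)$, and let $J=\lceil\log_2(1/\delta)\rceil$. Fix a test set $A$, restrict $g$ to $A\cap W$, and put $\ell_A=\sum_S\lambda_{A,S}f_A(S)$.

For $1\le j\le J$, form a random family by including each $S\subseteq A\cap W$ independently with probability $1-\exp(-2^{j+1}\lambda_{A,S}\ln b)$. By (5), a pair at distance greater than $2^{-j}$ remains unseparated with probability at most $b^{-2}$. So all such pairs are separated with probability greater than $1/2$. The expected sum of $f_A$ over the family is at most $2^{j+1}\ell_A\ln b$. By Markov's inequality, there is a family $\mathcal S_j$ whose cells have diameter at most $2^{-j}$ and which satisfies
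$$\sum_{S\in\mathcal S_j}f_A(S)\le2^{j+2}\ell_A\ln b.$$

Let $g_j(v)$ be the minimum of $g$ on the cell of $\mathcal S_j$ containing $v$. Put $g_0=0$ and $\mathcal S_0=\emptyset$. Then $0\le g-g_j\le2^{-j}$ for $0\le j\le J$.

The function $g_j-g_{j-1}$ takes its values in an interval of length $3\cdot2^{-j}$. It is constant on the cells of $\mathcal S_j\cup\mathcal S_{j-1}$. By Lemma 4, each of its level sets has $f_A$ at most $12\cdot2^j\ell_A\ln b$. Hence $\hat f_A(g_j-g_{j-1})\le36\,\ell_A\ln b$. Also, $\hat f_A(g-g_J)\le2^{-J}|A|\le\delta|A|$. Subadditivity of $\hat f_A$ now gives
$$\mathbb E f_A(A\cap U_\theta)=\hat f_A(g)\le36J\ell_A\ln b+\delta|A|.$$

Multiply by $x_A$ and sum over $A$. Since $\sum_Ax_A\ell_A\le\pi(d)$ and $\sum_Ax_A|A|=n$, the claim follows from Lemma 2. □

For the metric $d$ found in a round, define the probabilities
$$\kappa(v,z)=e^{-d(v,z)}\Big/\sum_{u\in W}e^{-d(v,u)}.$$
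Proposition 6 shows that $d$ is cheap, and that on average $\kappa(v,\cdot)$ places at least half its weight in the reference block of $v$.

**Proposition 6** *There is a metric $h$ on $W$ with $\pi(h)\le20\Delta$ and with $h(u,v)\ge1$ whenever $R(u)\ne R(v)$. Furthermore, the metric $d$ found in the round satisfies*
$$\pi(d)=O(L\Delta),\qquad\sum_{v\in W}\ \sum_{z\in R(v)\cap W}\kappa(v,z)\ge w/2.$$

Proof:

Call two reference blocks adjacent if some test set contains a variable of $W$ from each. A variable of $W$ lies in at most $b/\delta$ test sets, so a block has at most $b^3/\delta$ neighbours. Let $h(u,v)$ be the graph distance from $R(u)$ to $R(v)$, truncated at $n$. Within a test set, $h(u,v)$ is 1 if $R(u)\ne R(v)$ and 0 otherwise.

Let $U^*$ be the intersection of $W$ with a uniformly random union of reference blocks. The weights $\lambda_{A,S}=2\Pr[A\cap U^*=S]$ satisfy (5) for $h$. By Lemma 2,
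$$I(U^*;W\setminus U^*)\le F^*(W)-H(W)\le\Delta.$$
Therefore $\pi(h)\le2\,\mathbb E\,p(U^*)\le20\Delta$.

To bound $\pi(d)$, put $t=\ln(2b^3/\delta)$. At most $(b^3/\delta)^j$ blocks lie at truncated distance $j$ from a given block. This includes $j=n$, since there are at most $n$ blocks. Hence $\sum_ue^{-th(u,v)}\le b\sum_{j\ge0}2^{-j}=2b$ for every $v$. The first sum in $\Phi$ is nonnegative, because of the terms with $u=v$. Thus
$$\frac{w}{160\Delta}\pi(d)\le\Phi(d)\le\Phi(th)+\frac w8\le w\ln(2b)+\frac{(t+1)w}8,$$
which gives $\pi(d)=O(L\Delta)$.

For the last claim, let $o_v=\sum_{z\in W\setminus R(v)}\kappa(v,z)$. Replacing $d$ by $d+h$ multiplies $\sum_ue^{-d(u,v)}$ by at most $1-(1-e^{-1})o_v\le e^{-o_v/2}$. It raises the price term of $\Phi$ by at most $w/8$. Since $d$ is nearly optimal,
$$-\frac w8\le\Phi(d+h)-\Phi(d)\le-\frac12\sum_vo_v+\frac w8 .$$
So $\sum_vo_v\le w/2$. □

Proposition 7 says that, after $U$ is drawn, many variables lie in small sets that are nearly independent of all the rest of $U$. These are the sets the greedy search can use.

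**Proposition 7** *When $U$ is drawn from $d$, put $T_z=C_z\cap R(z)$ and define*
$$V=\bigcup_{z\in Z}T_z\subseteq U,\qquad Y=\sum_{R\in\mathcal R}I\big(R\cap V;\ U\setminus(R\cap V)\big).$$
*Then $\mathbb E|V|\ge w/11$ and $\mathbb E\big[I(U;W\setminus U)+Y\big]=O(L^3\Delta)$.*

Proof:

Fix $v$ and $\theta$, and write $a_z=e^{-d(v,z)}$. We have $v\in C_z$ exactly when $e^\theta\xi_z/a_z<\xi_{z'}/a_{z'}$ for all $z'\ne z$. These are independent exponential random numbers, so
$$\Pr[v\in C_z\mid\theta]=\frac{e^{-\theta}a_z}{e^{-\theta}a_z+\sum_{z'\ne z}a_{z'}}\ge\frac{\kappa(v,z)}e.$$
Each $z$ belongs to $Z$ with probability $1/2$, and the cores are disjoint. Proposition 6 gives $\mathbb E|V|\ge w/(4e)\ge w/11$.

Next fix $\xi$ and $Z$. The sets $U$ and $V$ are the level sets at $\theta$ of
$$g=\max_{z\in Z}\varphi_z\qquad\text{and}\qquad g^*=\max_{z\in Z}\ \varphi_z\cdot1_{R(z)},$$
where an empty maximum is 0. Each $\varphi_z$ is $2d$-Lipschitz, and so is $g$. Each $\varphi_z1_{R(z)}$ is $(2d+h)$-Lipschitz, because the indicator changes only between points with $h\ge1$. Hence $g^*$ is $(2d+h)$-Lipschitz. By Propositions 5 and 6,
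$$\mathbb E\,I(U;W\setminus U)+\mathbb E\,I(V;W\setminus V)=O(L^3\Delta).\tag{6}$$

It remains to bound $Y$. Now fix $\xi$ and $\theta$, so that only $Z$ is random. Write $T_{Z'}=\bigcup_{z\in Z'}T_z$ for $Z'\subseteq W$, and let $O=W\setminus T_W$. The set $R\cap V$ is the disjoint union of the $T_z$ with $z\in Z\cap R$. By the chain rule, and since $U\setminus T_z\subseteq O\cup T_{Z\setminus\{z\}}$,
$$\sum_RH\big(R\cap V\mid U\setminus(R\cap V)\big)\ge\sum_{z\in Z}H(T_z\mid U\setminus T_z)\ge\sum_{z\in Z}H(T_z\mid O\cup T_{Z\setminus\{z\}}).$$
Reversing the membership of a single $z$ preserves the distribution of $Z$. So does complementing $Z$. Using these two facts in turn,
$$\begin{aligned}\mathbb E\sum_{z\in Z}H(T_z\mid O\cup T_{Z\setminus\{z\}})&=\mathbb E\sum_{z\in W\setminus Z}H(T_z\mid O\cup T_Z)\\&\ge\mathbb E\,H(T_{W\setminus Z}\mid O\cup T_Z)=\mathbb E\,H(V\mid W\setminus V).\end{aligned}$$
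On the other hand, $\sum_RH(R\cap V)\le H(V)+\Delta$ by Lemma 2. Subtracting gives $\mathbb EY\le\Delta+\mathbb E\,I(V;W\setminus V)$. Together with (6), this proves the claim. □

Proposition 8 concludes that a trial of small score is likely.

**Proposition 8** *With probability at least $1/44$, a trial is not discarded and has score $O(L^3\Delta)$.*

Proof:

Since $|V|\le w$ and $\mathbb E|V|\ge w/11$, we have $|V|\ge w/22$ with probability at least $1/22$. By Markov's inequality, $I(U;W\setminus U)+Y$ exceeds 44 times its mean with probability at most $1/44$. So with probability at least $1/44$,
$$|V|\ge w/22\qquad\text{and}\qquad I(U;W\setminus U)+Y=O(L^3\Delta).$$
Suppose this happens. Since $V\subseteq U$, the trial is not discarded.

At any greedy step, the nonempty sets $R\cap V\cap U'$ are admissible choices of $B$. Their total size is at least $w/22-w/44=w/44$. By (3) and the monotonicity of mutual information, their values $c(B,U')$ sum to at most $Y$. Hence the chosen block satisfies
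$$\tilde c(B,U')/|B|\le44Y/w+4\delta.$$
The chosen blocks have total size at most $w$. By Lemma 2, the score is at most $I(U;W\setminus U)+44Y+13\Delta$. □

We can now give the guarantee for Algorithm 1.

**Theorem 9** *Let $M$ be any PM, and suppose that some $b$-partition has cross-entropy at most $\delta n$. Given estimates satisfying (2), Algorithm 1 returns, with probability at least $1-1/(2n)$, a $b$-partition $\mathcal B$ such that*
$$D(\mathcal B)=O\big(\delta n\ln^4(b/\delta)\big).$$
*The implied constant is absolute.*

Proof:

By Proposition 8, whatever happened before it, a round fails to contain a trial of score $O(L^3\Delta)$ with probability at most $1/(2n^2)$. Suppose that no round fails. Let $W_0$ and $W_1$ be the initial and final values of $W$. Summing Proposition 3 over the $O(L)$ rounds shows that the accepted blocks have total entropy at most
$$H(W_0)-H(W_1)+O(L^4\Delta).$$

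Since $|W_1|\le\max(\Delta,1)$, the singletons from $W_1$ contribute at most $H(W_1)+\Delta$. The test sets have total size at most $nb$, so $|N\setminus W_0|\le\Delta$. These singletons contribute at most $\Delta$. As $H(W_0)\le H(N)$, the theorem follows. □

## 5 Competing with Junction Trees and Planar Networks

Let $\mathcal Q_k$ be the class of marginals on $N$ of chordal MNs of width at most $k$. These networks may have any finite number of hidden variables, each with at most $q$ values. Let $\mathcal Q_{\rm pl}$ be the class of distributions on $N$ that have a planar independence map, that is, a planar graph in which separation implies conditional independence.

Lemma 10 bounds the cost of cutting a network at a few variables. It is the cross-entropy from $M$ that is bounded, although $M$ itself need not satisfy any independence.

**Lemma 10** *Let $Q$ be the marginal on $N$ of a joint distribution of $N$ and a finite random variable $\sigma$. Let $\mathcal R$ be a partition of $N$. Suppose that*
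$$Q(\bar y\mid\sigma)=\prod_{R\in\mathcal R}Q_R(\bar y_R\mid\sigma_R),$$
*where each $Q_R$ is a conditional distribution and $\sigma_R$ is a function of $\sigma$ taking $m_R$ values. Then $D(\mathcal R)\le K(P_M,Q)+\sum_R\log m_R$.*

Proof:

Let $Q'_R$ be the uniform average of the $m_R$ distributions $Q_R(\cdot\mid\sigma_R)$, and let $Q'=\prod_RQ'_R$. Then $Q(\bar y)\le\max_\sigma Q(\bar y\mid\sigma)\le Q'(\bar y)\prod_Rm_R$. Hence $K(P_M,Q')\le K(P_M,Q)+\sum_R\log m_R$.

Moreover, $K(P_M,Q')-D(\mathcal R)$ is the sum of the cross-entropies from the block marginals of $M$ to the $Q'_R$. It is therefore nonnegative. □

Proposition 11 says that disjoint cliques come close to every member of either class.

**Proposition 11** *Let $b\ge2$. For each $Q\in\mathcal Q_k$, some $b$-partition $\mathcal R$ satisfies*
$$D(\mathcal R)\le K(P_M,Q)+4(k+1)n/b.$$
*For each $Q\in\mathcal Q_{\rm pl}$, the same holds with $O(n/\sqrt b)$ as the last term.*

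Proof:

Let $Q\in\mathcal Q_k$. By duplicating cliques, make its JT a rooted tree with at most two children per node, and assign each variable of $N$ to a distinct leaf containing it. While the remaining tree has more than $b$ assigned variables, cut off a minimal rooted subtree having more than $b/2$ of them. Such a subtree has at most $b$ assigned variables. At most $2n/b$ edges are cut.

The variables assigned to each piece form a block $R$. Let $\sigma$ consist of the sepsets of all cut edges, and let $\sigma_R$ consist of those incident to the piece of $R$. Given $\sigma$, the pieces are independent, and each depends only on its incident sepsets. Every sepset has at most $k+1$ variables and is counted for at most two pieces. So $\sum_R\log m_R\le4(k+1)n/b$, and Lemma 10 applies.

For $Q\in\mathcal Q_{\rm pl}$ we use Frederickson's division theorem [5]. It states that the edges of an $n$-vertex planar graph can be divided into $O(n/b)$ regions, each with at most $b$ vertices and $O(\sqrt b)$ boundary vertices. A boundary vertex is one that lies in more than one region.

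Let $\sigma$ consist of all boundary variables. The other variables of each region form a block, with $\sigma_R$ the boundary of that region. Each boundary variable forms a block by itself, with $\sigma_R$ that variable. Each isolated variable forms a block with $\sigma_R$ constant. Graph separation gives the factorization in Lemma 10, and $\sum_R\log m_R=O(n/\sqrt b)$. □

Theorem 12 is our main result. It needs only samples, and it requires no knowledge of how well $M$ can be approximated.

**Theorem 12** *Let $k\ge1$ and $0<\epsilon\le1/2$. There is a randomized algorithm that takes $q^{O(k/\epsilon)}\ln n$ independent samples from an arbitrary PM $M$ and runs in time $(nq)^{O(k/\epsilon)}$. It returns a chordal MN over $N$ with cliques of size $O(k/\epsilon)$. With probability at least $1-1/n$, the distribution $P$ of this network satisfies*
$$\frac{K(P_M,P)}n\le C\,\eta\,\ln^4\Big(2+\frac k\eta\Big),\qquad\text{where}\quad\eta=\epsilon+\inf_{Q\in\mathcal Q_k}\frac{K(P_M,Q)}n$$
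*and $C$ is an absolute constant.*

*The same holds for $\mathcal Q_{\rm pl}$, with $1/\epsilon^2$ in place of $k/\epsilon$ and $1/\eta$ in place of $k/\eta$.*

Proof:

Let $b_0=\lceil8(k+1)/\epsilon\rceil$ and $\zeta=(\epsilon q^{-2b_0}/2)^2$. By Hoeffding's inequality and a union bound, $q^{O(b_0)}\ln n$ samples estimate the probabilities of all configurations of at most $2b_0$ variables to within $\zeta$, except with probability $1/(2n)$. Changing a probability $a$ by at most $\zeta$ changes $a\ln a$ by at most $\zeta\ln(1/\zeta)\le\sqrt\zeta$. So the corresponding empirical entropies have error at most $\epsilon$.

Run Algorithm 1 for each $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ not exceeding $1/2$, with $b=\lceil8(k+1)/\delta\rceil$. Keep the partition $\mathcal B$ that minimizes $\sum_B\tilde H(B)$. Its cross-entropy is within $2\epsilon n$ of that of the best run.

If $\eta>1/8$, then $D(\mathcal B)\le n\le8\eta n$. Otherwise some run has $2\eta\le\delta<4\eta$. Choose $Q\in\mathcal Q_k$ with $K(P_M,Q)\le\eta n$. By Proposition 11, the hypothesis of Theorem 9 holds for this run. In both cases, except with probability $1/(2n)$,
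$$D(\mathcal B)=O\big(\eta n\ln^4(2+k/\eta)\big).$$

For each block, add $\zeta$ to every empirical probability and normalize. Each resulting probability is at least the true one divided by $1+\zeta q^{b_0}$. Let $P$ be the product of these block distributions. Then
$$K(P_M,P)\le D(\mathcal B)+n\log(1+\zeta q^{b_0})\le D(\mathcal B)+\epsilon n.$$

For $\mathcal Q_{\rm pl}$, take $b=\lceil C'/\delta^2\rceil$ and $b_0=\lceil C'/\epsilon^2\rceil$ for a sufficiently large constant $C'$, and argue in the same way. □

The dependence of the clique size on $\epsilon$ is optimal for $\mathcal Q_2$, up to the logarithmic factor. Let $M$ consist of $n/t$ independent groups of $t$ bits, each uniform subject to even parity. With partial sums as hidden variables, $P_M\in\mathcal Q_2$, so $\eta=\epsilon$. All marginals on fewer than $t$ variables are uniform. Hence every chordal MN over $N$ with cliques smaller than $t$ has cross-entropy at least $n/t$.

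We do not know whether the logarithmic factor in Theorem 12 can be replaced by a constant. Nor do we know whether the exponent of $n$ can be made independent of $\epsilon$ when the competing network has no hidden variables.

## 6 Related Work

**Comparison with Chow and Liu, and with Xiang and Wong**

Chow and Liu [3] find the closest tree to any PM. Theorem 12 also applies to any PM. It gives up exact optimality in order to compete with wider networks and hidden variables.

We use the same objective as Xiang and Wong [17], and the same access to the model through marginal entropies. Our search chooses a whole clique at each step, which avoids the obstruction in [18]. Proposition 3 supplies a link from local choices to global error of the kind they sought. Their search can be run from our output, since adding links while preserving chordality never increases the entropy.

**Comparison with Karger and Srebro**

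Karger and Srebro [7] keep the width at $k$. They obtain a fraction $1/(8^kk!(k+1)!)$ of the best possible improvement over the fully independent model. As Srebro [16] explains, this does not approximate the cross-entropy. Their bound allows most of the dependence to be lost even when the PM is almost a network of width $k$. In that case our bound is close to zero per variable, at the cost of larger cliques.

**Comparison with methods for learning thin junction trees**

The closest earlier work is that of Narasimhan and Bilmes [13] and of Chechetka and Guestrin [2]. They assemble a JT of the prescribed width from approximate conditional independencies. The latter work also certifies independence between large sets by tests of low order, as Proposition 3 does. These methods can reach a small total error, but their guarantees require a JT whose sepsets all satisfy their independencies to a precision that shrinks with $n$. Theorem 12 depends only on the average error, which may be a constant per variable.

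**Comparison with learning hidden Markov models**

Learning hidden Markov models to small total error is, without nonsingularity assumptions, as hard as learning parity with noise [12]. Sharan, Kakade, Liang and Valiant [15] showed that short windows suffice for small average prediction error when the order of the variables is known. Proposition 11 rests on the same observation that little information crosses a narrow cut. In our setting neither an order nor a tree is given, and Section 4 is needed to find the blocks.

**Comparison with graph partitioning**

Metrics that spread points apart are a standard tool for cutting graphs into small pieces [4, 8]. Our cores follow the random clustering methods of [1, 11]. For graphs, the cost of a cut is a sum over edges, and each edge can be analyzed separately. Mutual information has no such decomposition. Proposition 5 takes its place, by applying Razborov's bound [14] at every distance scale within each test set. Because the test sets have bounded size, the loss is independent of $n$.

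## References

[1] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

[2] A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *Advances in Neural Information Processing Systems 20*, 2007.

[3] C.K. Chow and C.N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

[4] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing*, 28(6):2187–2214, 1999.

[5] G.N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16(6):1004–1022, 1987.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] D. Karger and N. Srebro. Learning Markov networks: maximum bounded tree-width graphs. In *Proc. 12th ACM-SIAM Symposium on Discrete Algorithms*, pages 392–401, 2001.

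[8] E. Lee. Partitioning a graph into small pieces with applications to path transversal. *Mathematical Programming*, 177:1–19, 2019.

[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[10] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56(6):2699–2713, 2010.

[11] G.L. Miller, R. Peng, and S.C. Xu. Parallel graph decompositions using random shifts. In *Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures*, pages 196–203, 2013.

[12] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16(2):583–614, 2006.

[13] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Proc. 20th Conference on Uncertainty in Artificial Intelligence*, pages 410–417, 2004.

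[14] A.A. Razborov. On submodular complexity measures. In M.S. Paterson, editor, *Boolean Function Complexity*, pages 76–83. Cambridge University Press, 1992.

[15] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

[16] N. Srebro. Maximum likelihood bounded tree-width Markov networks. In *Proc. 17th Conference on Uncertainty in Artificial Intelligence*, pages 504–511, 2001. Journal version in *Artificial Intelligence*, 143:123–138, 2003.

[17] Y. Xiang and S.K.M. Wong. Learning conditional independence relations from a probabilistic model. Department of Computer Science, University of Regina, 1994.

[18] Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. 12th Conference on Uncertainty in Artificial Intelligence*, 1996.
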